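# The Precision of Inverse Alignment on Random Homologous Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse alignment finds scoring parameters under which example alignments are optimal, or within a factor $1+\epsilon$ of optimal. We ask how close the answer must be to the parameters that produced the examples. We consider global alignment with affine gap penalties, where the example is an optimal alignment of two random homologous strings with $N$ independent sites. We assume the true scoring scheme is *proper* (roughly, each letter's best partner is itself and every substitution is usable), and that it scores homologous strings at a higher rate than unrelated ones.

Let $L=\min\{\ln N,\ln(1/\epsilon)\}$. Once scale and shift are normalized, the region of feasible parameters has diameter $O(1/L)$ with high probability. This bound is *tight* for generic parameters close to a rational scheme. For almost every scheme in a model with $d$ free parameters, the diameter is $L^{-(d+1)+o(1)}$. So the parameters are identifiable, but accuracy $\delta$ takes strings of length $e^{\Theta(1/\delta)}$ in the worst case, whatever algorithm is used. By contrast, $2d$ examples of length $O(1/\delta)$ suffice when they are designed for the scheme.

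**Keywords:** Sequence analysis, inverse parametric alignment, affine gap penalties, identifiability, sample complexity, Diophantine approximation.

## 1 Introduction

The substitution scores and gap penalties of an alignment program can be learned from examples. Kececioglu and Kim [13] showed that the parameter values making given alignments optimal, or $\epsilon$-optimal, form a polyhedron over which one can optimize in polynomial time. Their experiments compute two opposite extreme points of this polyhedron and then search the segment between them. This raises a question: *how far apart can those points be?* If learned scores are to be read as facts about a family of proteins, the polyhedron should shrink to the true parameters as the data grow, and we should know how quickly.

We answer this in a setting favorable to the learner. A true scoring scheme exists, and the example is an exactly optimal alignment of two long random strings related by independent substitutions, insertions and deletions. Under two conditions on the scheme (Definitions 1 and 3), the polyhedron does shrink to a point, but only as a power of the *logarithm* of the data.

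The reason is that the polyhedron has a simple arithmetic description. For generic parameters, an example with $N$ sites reveals the sign of every integer linear expression in the parameters whose coefficients are at most $c\ln N$. Near the true parameters it reveals nothing beyond the signs of those with coefficients at most $C\ln N$. Allowing a tolerance $\epsilon$ has about the same effect as cutting the example to length $1/\epsilon$.

**Related Work.** Inverse alignment was introduced by Gusfield and Stelling [10], and algorithms for it appear in [18, 13, 14]. Balcan et al. [4] bound the number of examples needed for tuned alignment parameters to perform well on new inputs, and Fatemi et al. [8] give tight bounds of this kind for noiseless inverse optimization. These bounds concern prediction. We know of no earlier rates for recovering the alignment parameters themselves.

Elizalde and Woods [7] observed that bounded integer hyperplanes govern how optimal solutions depend on parameters. They realized such hyperplanes in a purpose-built hidden Markov model and in two-parameter alignment; see Vinzant [19] for further two-parameter constructions. We adopt their viewpoint. Our Theorem 3 realizes every integer hyperplane, by strings of linear length, near every proper scheme with a full substitution matrix and affine gaps.

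That optimal alignments of related strings stay near the evolutionary alignment was argued by Hwa and Lässig [12]. Ganesh and Sy [9] prove this for edit distance at small mutation rates. Closest to our analysis, Lember, Matzinger and Vollmer [15] prove under an entropy condition that the extreme longest-common-subsequence alignments of related strings stay within distance $O(\log N)$. They also observe, without proof, that the longest stretch of non-uniqueness is logarithmic. Our Theorem 4 gives the counterpart of that observation for proper affine schemes. It holds simultaneously over an open set of parameters, and its only requirement on the degree of relatedness is that related strings outscore unrelated ones.

We borrow several techniques: counting block decompositions of an alignment [1], planting local configurations [5], building self-avoiding strings with the Local Lemma [11], and offering an alignment a choice between copies of a string [3].

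**Overview.** The next section defines the problem and states the main results. Section 3 encodes a linear inequality as a short pair of strings. Section 4 shows that optimal alignments of homologous strings break into short pieces. Section 5 combines these to describe the feasible region, and Section 6 computes its diameter.

## 2 The Feasible Region and Its Precision

Fix an alphabet $\Sigma$ with at least two letters. An *alignment* $\mathcal A$ of strings $A$ and $B$ is an order-preserving partial matching of their positions. A *gap* is a maximal run of unmatched positions in one string, and $g(\mathcal A)$ is the number of gaps. Matching $a$ with $b$ costs $\sigma_{ab}=\sigma_{ba}$, and a gap of length $\ell$ costs $\gamma+\lambda\ell$, where $\gamma>0$.

Two changes of parameters never affect which alignments are optimal. One is positive scaling. The other is the shift that adds $t$ to $\lambda$ and $2t$ to every $\sigma_{ab}$ (compare [17]). A large shift also makes any alignment near-optimal, so it must be removed before precision has a meaning. We therefore set $\gamma=1$, fix $\lambda>0$, and take as the unknown the symmetric matrix $x_{ab}:=2\lambda-\sigma_{ab}$. The *score* and *cost* of an alignment are then

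$$s_x(\mathcal A):=\sum_{\text{matched }a,b}x_{ab}\;-\;g(\mathcal A),\qquad f_x(\mathcal A):=\lambda(|A|+|B|)-s_x(\mathcal A).$$

We write $F_x(A,B)$ for the maximum score, and call an alignment attaining it *$x$-optimal*. Distances are in the maximum norm.

**Definition 1 (Proper Matrix).** Matrix $x$ is *proper* if $0<x_{aa}<2\lambda$ and $-2<x_{ab}<x_{aa}$ for all $a\ne b$. A *proper cube* is an open cube of symmetric matrices whose closure contains only proper matrices. □

The bound $2\lambda$ makes all costs positive, and can be met by a shift. An entry below $-2$ is never used by an optimal alignment, so it could not be learned. For example, `BLOSUM62` with gap penalty $11+\ell$ gives a proper matrix when we normalize to $\lambda=1$.

The learner searches a *model* $V$, which is a rational affine space of symmetric matrices of dimension $d\ge1$. With all protein parameters free, $d=210$. Fixing a nonconstant rational substitution matrix and varying both gap penalties gives, after normalization, a model with $d=2$.

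**Definition 2 (Feasible Region).** For $\epsilon\ge0$, the *feasible region* $\mathcal R_\epsilon(\mathcal A)$ is the set of $y\in V$ such that $f_y(\mathcal A)\le(1+\epsilon)f_y(\mathcal B)$ for every alignment $\mathcal B$ of the same strings. □

This is the polyhedron of [13] under our normalization. It is convex, and it contains every proper $x\in V$ for which $\mathcal A$ is $x$-optimal.

**Definition 3 (Homologous Strings).** Let $\pi$ be a symmetric distribution on $(\Sigma\cup\{-\})^2$ with all entries positive, and let $p$ be its marginal. Draw $N$ independent *sites* from $\pi$. Reading off the first and second coordinates and dropping blanks gives *homologous strings* $A$ and $B$. Let

$$\rho(x):=\lim_{N\to\infty}\mathbf E\,F_x(A,B)/N,$$

and let $\rho_0(x)$ be the same limit with $p\times p$ in place of $\pi$. Matrix $x$ *detects* $\pi$ if $\rho(x)>\rho_0(x)$. □

This includes two strings descended from a random ancestor by independent substitutions and deletions. Optimal scores are superadditive under concatenation, so both limits exist and equal the supremum over $N$. Detection says that the optimal score per site distinguishes related from unrelated strings.

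**Definition 4 (Cell).** A *form* is a function $\varphi(y)=v_0+\sum v_{ab}\,y_{ab}$ with integer coefficients. Its *height* is the sum of their absolute values. The *cell* of $x$ at height $h$ with slack $\tau$ is

$$\mathcal C_h(x,\tau):=\{y\in V:\ \varphi(y)\ge-\tau\text{ for every form }\varphi\text{ of height at most }h\text{ with }\varphi(x)>0\}.$$

Matrix $x\in V$ is *generic* if every form vanishing at $x$ vanishes on all of $V$. □

Almost every point of $V$ is generic. Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $\Sigma,\lambda,V,\pi$ and the matrix or cube under discussion, but never on $N$ or $\epsilon$.

**Theorem 1 (Shape of the Feasible Region).** *Let $x^0\in V$ be proper and detect $\pi$. There is a proper cube $U$ centered at $x^0$ with the following property. Let $0\le\epsilon<1$ and $L:=\min\{\ln N,\ln(1/\epsilon)\}$. With probability at least $1-Ce^{-cL}$, for every $x\in U\cap V$ and every $x$-optimal alignment $\mathcal A$ of the homologous strings,*

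*(a) $\mathcal R_\epsilon(\mathcal A)\cap U\subseteq\mathcal C_{cL}(x,\sqrt\epsilon)$, and*

*(b) if $x$ is generic, $\mathcal C_{CL}(x,0)\cap U\subseteq\mathcal R_\epsilon(\mathcal A)$.*

**Theorem 2 (Precision of Inverse Alignment).** *In the setting of Theorem 1, let $U'$ be the part of $V$ in the concentric cube of half the side. For large $L$, on the event of Theorem 1, the diameter $\Delta$ of $\mathcal R_\epsilon(\mathcal A)$ satisfies the following.*

*(1) For every $x\in U'$, we have $\Delta\le C/L$.*

*(2) For every rational $z\in U'$ there is a $c_z>0$ such that $\Delta\ge c_z/L$ for all generic $x$ within distance $c_z/L$ of $z$.*

*(3) For almost every $x\in U'$, we have $\Delta=L^{-(d+1)+o(1)}$ as $L\to\infty$.*

Part (2) covers a rational matrix whose ties are broken by an arbitrarily small generic perturbation. We claim no lower bound for other ways of breaking its ties.

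## 3 Encoding Inequalities as Strings

Throughout this section $y$ ranges over a fixed proper cube $U$.

**Theorem 3 (Test Pairs).** *For every form $\varphi$ of height $h\ge1$, there are strings $X,Y$ of total length at most $Ch$, and a form $\psi$, such that for all $y\in U$,*

$$F_y(X,Y)=\psi(y)+\max\{\varphi(y),0\}.$$

Suppose $x\in U$ and $\varphi(x)>0$, and let $\mathcal A$ be any $x$-optimal alignment of this *test pair*. The affine function $y\mapsto s_y(\mathcal A)$ is at most $\psi+\varphi$ near $x$, with equality at $x$, so it equals $\psi+\varphi$. Hence

$$F_y(X,Y)-s_y(\mathcal A)=\max\{0,-\varphi(y)\}.\tag{1}$$

Within $U$, this example imposes exactly the inequality $\varphi(y)\ge0$.

**Deficits and Faults.** Let $S_y(X)$ be the sum of $y_{aa}$ over the letters $a$ of $X$. The *deficit* of an alignment of $X$ and $Y$ is $S_y(X)$ minus its score, and $D_y(X,Y)$ is the minimum deficit. A *fault* is a gap in either string, or a letter of $X$ that is unmatched or matched to a different letter. By properness, the deficit lies between two positive constant multiples of the number of faults. Scores and deficits add when an alignment is split at a matched pair. Changing, adding or removing one letter changes $F_y$ and $D_y$ by $O(1)$.

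**Lemma 1 (Common Ends).** $D_y(WXW',WYW')=D_y(X,Y)$.

*Proof.* By induction and symmetry it suffices to show that some optimal alignment of $aX$ and $aY$ matches the two leading letters. If both are unmatched, match them. If one is matched to a later letter $b$, the other is unmatched, and we match the first to it in place of $b$. Neither change increases the number of gaps, and neither lowers the sum of substitution scores. □

The next lemma says that a random string aligns well only with its own copy.

**Lemma 2 (No Near-Repeats).** *Fix $r\ge1$ and a distribution on $\Sigma$ with full support. There is an $\alpha>0$ such that the following holds for all large $m$. Let $|X|=m$ and $|T|\le rm$, where each position holds either a fixed letter or one of a family of independent random letters, called variables. Suppose all but at most $\alpha m$ positions of $X$ hold variables, and these are distinct. Then with probability at least $1-e^{-\alpha m}$, every alignment of $X$ with a substring of $T$ that matches no variable to itself has more than $\alpha m$ faults.*

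*Proof.* With at most $\alpha m$ faults, the matched pairs form at most $\alpha m+1$ diagonal runs. Describe the alignment by the endpoints of these runs and the positions of the mismatches. There are $e^{O(\alpha\ln(1/\alpha))m}$ descriptions.

A description requires each of at least $(1-2\alpha)m$ variables to equal a specified other variable or fixed letter. Draw an arc from each such variable to its partner. Out-degrees are at most one and there are no loops, so deleting one arc from each cycle leaves a forest with at least half the arcs. Reveal the variables from the roots outward. All requirements hold with probability at most $\beta^{(1-2\alpha)m/2}$, where $\beta<1$ is the largest letter probability. A union bound finishes the proof for small $\alpha$. □

Taking $T$ independent of $X$ shows that $\rho_0(x)<\sum_a p_ax_{aa}$. So for fixed $p$, a proper $x$ detects every $\pi$ whose off-diagonal mass is small enough.

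We will often apply the lemma to part of a larger alignment. Restricting an alignment to a substring $X$ and the shortest substring containing its partners does not increase the number of faults.

**Sums.** Call $(\emptyset,a)$, $(a,\emptyset)$ and $(a,b)$ with $a\ne b$ the *elementary pairs*, where $\emptyset$ is the empty string. Their minimum deficits are

$$1,\qquad y_{aa}+1,\qquad y_{aa}-y_{ab},\tag{2}$$

the last because $y_{ab}>-2$.

**Lemma 3 (Adding Deficits).** *For any elementary pairs $(E_1,E_1'),\dots,(E_k,E_k')$ there are strings $X,Y$ of length $O(k)$ with $D_y(X,Y)=\sum_iD_y(E_i,E_i')$ for all $y\in U$.*

*Proof.* Let $W_1,\dots,W_{k-1}$ be independent uniformly random strings of a large constant length $M$, and let $W_0,W_k$ be empty. Put

$$X:=E_1W_1E_2\cdots W_{k-1}E_k,\qquad Y:=E_1'W_1E_2'\cdots W_{k-1}E_k'.$$

For $1\le i\le j<k$ and $\ell:=j-i+1$, consider the event that the conclusion of Lemma 2, with $r=5$, fails for the substring $W_i\cdots W_j$ of $X$ and the substring $W_{i-1}\cdots W_{j+1}$ of $Y$. It has probability at most $e^{-\alpha M\ell}$. It shares variables with at most $\ell+\ell'+3\le5\ell\ell'$ such events of size $\ell'$. Give it weight $8^{-\ell}$. For large $M$,

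$$e^{-\alpha M\ell}\;\le\;8^{-\ell}e^{-2\ell}\;\le\;8^{-\ell}\prod_{\ell'\ge1}(1-8^{-\ell'})^{5\ell\ell'}.$$

This is the hypothesis of the general Lovász Local Lemma [2], so we can fix the $W_i$ so that none of these events occurs.

We claim an optimal alignment matches some position of each of $W_1,\dots,W_{k-1}$ to its own copy. If not, take a maximal run $W_i,\dots,W_j$ of $\ell$ separators with no such match. It is bounded on each side by a self-match in the neighboring separator, or by the ends of the strings. Between these bounds the alignment has more than $\alpha M\ell$ faults. Matching the separators to themselves there would give deficit $O(\ell)$, with a constant independent of $M$. For large $M$ this contradicts optimality.

Now split the alignment at one self-match in each separator, and apply Lemma 1 to each piece. □

**Minima.** We finish by making an alignment choose between two sums.

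*Proof of Theorem 3.* The form $\varphi$ is an integer combination of the forms (2), with coefficients of total absolute value $O(h)$. Separate the positive and negative terms and apply Lemma 3. This gives pairs $(X_1,Y_1)$ and $(X_2,Y_2)$, of total length $n=O(h)$, whose minimum deficits are forms $\varphi_1,\varphi_2$ with $\varphi=\varphi_1-\varphi_2$. Put

$$X:=X_1\,W\,X_2,\qquad Y:=Y_1\,W\,X_2\;X_1\,W\,Y_2,$$

where $|W|=Mn$ for a large constant $M$. Choose $W$ so that the conclusion of Lemma 2 holds for $W$ against $Y$.

We can align $X$ with either $Y_1WX_2$ or $X_1WY_2$, leaving the rest of $Y$ as one gap. So

$$D_y(X,Y)\le1+\min\{\varphi_1(y),\varphi_2(y)\}=O(n).$$

For large $M$, an optimal alignment therefore has fewer than $\alpha Mn$ faults, and matches some position of $W$ to one of its two copies in $Y$. Split it there and use Lemma 1 on both sides. If the first copy is used, the deficit is

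$$D_y(X_1,Y_1)+D_y(\emptyset,X_1WY_2)=\varphi_1(y)+1.$$

If the second is used, it is $D_y(\emptyset,Y_1WX_2)+D_y(X_2,Y_2)=1+\varphi_2(y)$. So the upper bound is an equality, and we may take $\psi(y):=S_y(X)-1-\varphi_1(y)$. □

## 4 Pinning the Optimal Alignments

We now return to homologous strings. Given a cube $U$, a site is a *pin* if it holds two letters that are matched to each other by every $y$-optimal alignment, for every $y\in U$.

**Theorem 4 (Pins Are Frequent).** *If $x^0$ is proper and detects $\pi$, there is a proper cube $U$ centered at $x^0$ such that any given interval of $\ell$ sites contains no pin with probability at most $Ce^{-c\ell}$.*

A long run of unmutated sites ought to contain a pin. Such runs are exponentially rare, however, so we need estimates that survive conditioning on them. We obtain these by conditioning in a way that preserves the distribution of each string.

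Let $\pi'$ be the distribution of $(a,a)$, where $a\in\Sigma\cup\{-\}$ is drawn from $p$. Let $\theta$ be the smallest entry of $\pi$. Since $\pi\ge\theta\pi'$, we can generate a site by *marking* it with probability $\theta$, and then drawing it from $\pi'$ if marked and from $(\pi-\theta\pi')/(1-\theta)$ otherwise.

An *arrangement at scale $m$* is a distribution of independent sites of the following kind. Some disjoint intervals of $9m$ sites, the *anchors*, are drawn from $\pi'$. At most $\zeta m$ other sites have prescribed contents, where $\zeta$ is the constant of the next lemma. The remaining sites are drawn from $\pi$.

**Lemma 4 (Anchors).** *Let $x^0$ be proper and detect $\pi$. There are a proper cube $U$ centered at $x^0$ and constants $c>0$, $0<\zeta<1$ with the following property. In any arrangement at a large enough scale $m$, intervals $K$ of at least $m$ sites can be classified as good or bad so that*

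*(i) the event that $K$ is bad depends only on the sites of $K$, and has probability at most $e^{-c|K|}$; and*

*(ii) an anchor that meets no bad interval contains a pin.*

*Proof.* Write $\rho-\rho_0=9\eta$ at $x^0$, and let $U$ be a proper cube of radius at most $\eta/2$. Index letters by their sites, and let $A[I]$ and $B[I]$ be the strings read from interval $I$. Call a matched pair $(i,j)$ *close* if $|i-j|\le w$, for a large constant $w$. Let $F_y(K):=F_y(A[K],B[K])$, and let $G_y(K)$ be the best score for the same strings among alignments with no close pair. An omitted subscript means $x^0$. For the first two estimates below, suppose no sites are prescribed.

*Alignments with no close pair.* If $I$ and $J$ are disjoint, then $A[I]$ and $B[J]$ are independent, because $\pi$ and $\pi'$ generate sites independently. Their distributions do not depend on the anchors, because both have marginal $p$. Concatenating such a pair with an independent transposed copy gives two unrelated strings of $|I|+|J|$ sites each. By symmetry and superadditivity,

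$$\mathbf E\,F(A[I],B[J])\le\rho_0\,(|I|+|J|)/2.\tag{3}$$

Cut an alignment of $A[K]$ and $B[K]$, without separating a matched pair, into $n\le3|K|/w$ consecutive pieces $(I,J)$ with $|I|+|J|\le w$. Each cut splits at most two gaps. If the alignment has no close pair, then a piece with $I\cap J\ne\emptyset$ has no matched pair, and scores at most zero. So the alignment scores at most $2n+Z$, where $Z$ is the sum of $F(A[I],B[J])$ over the pieces with $I\cap J=\emptyset$.

For a fixed sequence of pieces, $\mathbf EZ\le\rho_0|K|$ by (3), as $\rho_0\ge0$. Each site affects at most two terms of $Z$, each by $O(1)$. McDiarmid's inequality [16] says that a function of $k$ independent variables, each affecting it by at most $b$, exceeds its mean by $t$ with probability at most $e^{-2t^2/(kb^2)}$. Thus

$$\Pr\bigl[Z>(\rho_0+\eta)|K|\bigr]\le e^{-c|K|},$$

with $c$ independent of $w$. There are $e^{O(|K|(\ln w)/w)}$ sequences of pieces. Fixing $w$ large, we get $G(K)\le(\rho_0+2\eta)|K|$ except with probability $e^{-c|K|}$.

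*Unrestricted alignments.* A stretch of $\ell$ sites from $\pi$ has expected optimal score at least $(\rho-\eta)\ell-C$. A stretch from $\pi'$ has expected optimal score $\ell\sum_ap_ax^0_{aa}$, which is at least $\rho\ell$ since deficits are nonnegative. Interval $K$ contains at most $3|K|/m$ maximal stretches of the first kind. So for large $m$, superadditivity gives $\mathbf EF(K)\ge(\rho-2\eta)|K|$. By McDiarmid's inequality, $F(K)\ge(\rho-3\eta)|K|$ except with probability $e^{-c|K|}$.

*Bad intervals.* For small $\zeta$, overwriting $\zeta m$ sites changes each of $F(K)$ and $G(K)$ by at most $\eta|K|$. Call $K$ bad if $F(K)-G(K)<2\eta|K|$. By the two estimates, this has exponentially small probability.

We also call $K$ bad in one further case. Divide each anchor into nine *parts* of $m$ sites, and let $\bar p:=1-p_{-}$. An anchor is bad if some part has fewer than $\bar pm/2$ letters, or if the conclusion of Lemma 2 fails for part 3 or part 7 of $A$ against the whole anchor in $B$. Condition on the positions of the blanks and take $r=18/\bar p$. This case then has probability at most $e^{-cm}$, which proves (i).

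*Finding a pin.* Take an anchor that meets no bad interval, and a $y$-optimal alignment with $y\in U$. Moving from $x^0$ to $y$ changes any score on $K$ by at most $\eta|K|/2$. So every good $K$ satisfies

$$F_y(K)-G_y(K)\ge\eta|K|.\tag{4}$$

Count $(0,0)$ and $(N+1,N+1)$ as close pairs. Let $(i,j)$ and $(i',j')$ be consecutive close pairs of the alignment, and let $K$ consist of the sites strictly between $i$ and $i'$. Between these pairs the alignment is optimal and has no close pair, and its range in $B$ differs from $K$ in at most $2w$ sites. Hence $F_y(K)-G_y(K)=O(w)$. For large $m$, inequality (4) shows that $K$ cannot contain a whole part of our anchor. So every part contains the first coordinate of a close pair.

Take such pairs in parts 2 and 4. The two strings between them lie in the anchor, and are equal up to $2w$ letters at their ends. The alignment therefore has deficit $O(w)$ there. By the conclusion of Lemma 2, it matches some site of part 3 to itself. Likewise it matches some site of part 7 to itself. Between these two sites the strings are identical, and the identity is their only alignment of deficit zero. So every nonblank site of part 5 is a pin. □

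*Proof of Theorem 4.* Fix a large $m$, and divide the interval into $n=\lfloor\ell/(9m)\rfloor$ *slots* of $9m$ sites. A slot is fully marked with probability $q:=\theta^{9m}$. Let $k:=\lceil qn/2\rceil$. By the Chernoff bound, fewer than $k$ slots are fully marked with probability at most $e^{-qn/8}$.

Fix $k$ slots and condition on their being fully marked. This gives an arrangement with these slots as anchors. If none contains a pin, each meets a bad interval. Among the bad intervals meeting them, greedily choose disjoint ones in order of decreasing length. The threefold enlargements of the chosen intervals meet all $k$ anchors, and the enlargement of $K$ meets at most $3|K|/m$ anchors. So the chosen intervals have total length at least $km/3$.

Disjoint intervals are bad independently, and at most $t+9m$ intervals of length $t$ meet a given anchor. Summing over all possible chosen families bounds the conditional probability by

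$$e^{-ckm/6}\prod_K\bigl(1+e^{-c|K|/2}\bigr)\;\le\;e^{-ckm/6}\exp\Bigl(k\sum_{t\ge m}(t+9m)e^{-ct/2}\Bigr)\;\le\;(4e)^{-k}$$

when $m$ is large. Since $\binom nkq^k\le(2e)^k$, the probability of no pin is at most $e^{-qn/8}+2^{-k}$. □

## 5 Describing the Feasible Region

We now prove Theorem 1, with $U$ from Lemma 4. We may assume $L$ is large, since otherwise the statement is vacuous for large $C$.

The *loss* of $\mathcal A$ under $y$ is $F_y(A,B)-s_y(\mathcal A)$. A matrix $y\in V$ is feasible exactly when the loss is at most $\epsilon$ times the optimal cost. Except with probability $e^{-cN}$, the strings have at least $cN$ letters. The optimal cost then lies between $cN$ and $CN$ throughout $U$.

**Small Inequalities Are Imposed.** Let $m:=\lfloor c_1L\rfloor$, with $c_1$ small enough that $\theta^{19m}\ge e^{-L/4}$. By Theorem 3, for small $c$ every nonzero form $\varphi$ of height at most $cL$ has a test pair $(X,Y)$ of total length at most $\zeta m$. Spell this pair with one site $(a,-)$ for each letter $a$ of $X$, followed by one site $(-,b)$ for each letter $b$ of $Y$.

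Divide the sites into windows of length $19m$. A window is *planted* if it begins with $9m$ marked sites, then this spelling, then $9m$ more marked sites. Windows are planted independently, each with probability at least $e^{-L/4}$. Since $N\ge e^L$, the expected number $\mu$ of planted windows satisfies

$$\mu\ge4Ne^{-L/3}\ge4e^{2L/3}.$$

A planted window *works* if both of these marked runs contain a pin. Conditioning on one window being planted gives an arrangement at scale $m$. By Lemma 4, the window then fails to work with probability at most

$$2\sum_{t\ge m}(t+9m)e^{-ct}\le e^{-c'L}$$

for some constant $c'>0$. By the Chernoff and Markov inequalities, except with probability $e^{-\mu/8}+4e^{-c'L}$, at least $\mu/2$ windows are planted and at most $\mu/4$ of them fail. The number of forms is polynomial in $L$. So with probability $1-Ce^{-cL}$, each has at least $Ne^{-L/3}$ working windows.

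On this event, let $\mathcal A$ be $x$-optimal, let $y\in\mathcal R_\epsilon(\mathcal A)\cap U$, and suppose $\varphi(x)>0>\varphi(y)$. Between the two pins of a working window, the strings are $WXW'$ and $WYW'$ for some $W,W'$. By Lemma 1 these again form a test pair for $\varphi$, and $\mathcal A$ aligns them $x$-optimally. By (1), realigning them gains $|\varphi(y)|$ under $y$. Doing so in every working window shows

$$Ne^{-L/3}\,|\varphi(y)|\le C\epsilon N.$$

As $\epsilon\le e^{-L}$, this gives $|\varphi(y)|\le C\epsilon^{2/3}\le\sqrt\epsilon$. This proves (a).

**Large Inequalities Are Not Needed.** A *block* is a maximal interval of sites with no pin. For $x,y\in U$, an $x$-optimal alignment restricts to an $x$-optimal alignment of each block, and its loss under $y$ is the sum of its losses on the blocks.

Call a block *long* if it has more than $C_1L$ sites. By Theorem 4, for large $C_1$ a given site lies in a long block with probability at most $e^{-3L}$. So except with probability $e^{-L}$, fewer than $Ne^{-2L}$ sites lie in long blocks.

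Let $x$ be generic and $y\in\mathcal C_{4C_1L}(x,0)\cap U$. On a block that is not long, the score of $\mathcal A$ minus the score of any competing alignment is a form $\varphi$ of height at most $4C_1L$, with $\varphi(x)\ge0$. Either $\varphi(x)>0$, or $\varphi$ vanishes on $V$. In both cases $\varphi(y)\ge0$, so the block contributes no loss.

If $L=\ln N$, there are no long blocks and the loss is zero. If $L=\ln(1/\epsilon)$, the long blocks contribute at most $C\epsilon^2N$, which for large $L$ is below $\epsilon$ times the optimal cost. This proves (b) and completes the proof of Theorem 1. □

## 6 Measuring the Feasible Region

We now prove Theorem 2. Choose $d$ matrix entries as coordinates on $V$, and measure distance in these coordinates, which changes it by a bounded factor. An integer affine function of the coordinates is a form. Conversely, since $V$ is rational, a fixed integer multiple of any form restricts to such a function, with height larger by at most a constant factor.

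The feasible region is convex and contains $x\in U'$. So for the upper bounds it suffices to show that its points in $U$ are close to $x$.

**Every Matrix.** Suppose $y_i-x_i\ge\delta$, where $0<\delta\le1$. With $n:=\lceil3/\delta\rceil$, let

$$\varphi(u):=\lfloor nx_i\rfloor+1-nu_i.\tag{5}$$

This form has height $O(1/\delta)$, with $0<\varphi(x)\le1$ and $\varphi(y)\le-2$. The case $x_i-y_i\ge\delta$ is symmetric. Taking $\delta=C/L$ and applying Theorem 1(a) proves part (1).

**Matrices Near a Rational Point.** Let $z$ have common denominator $n$. A form that is nonzero at $z$ has absolute value at least $1/n$ there. If its height is at most $CL$, it keeps its sign within distance $c_z/L$ of $z$, for small $c_z$. A form that vanishes at $z$ has constant sign along each open ray from $z$.

So if $x$ is within distance $c_z/L$ of $z$, the cell $\mathcal C_{CL}(x,0)$ contains the segment of length $c_z/L$ that starts at $z$ and passes through $x$. For small $c_z$ this segment lies in $U$. Theorem 1(b) proves part (2).

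**Almost Every Matrix.** Fix $\eta>0$. There are $O(h^d)$ integer affine functions of the coordinates with height exactly $h$. Each is below $h^{-d-\eta}$ in absolute value on a subset of $U'$ of measure $O(h^{-d-1-\eta})$. By the Borel–Cantelli lemma, almost every $x$ is generic and satisfies

$$|\varphi(x)|\ge c\,h^{-d-\eta}\tag{6}$$

for all such functions $\varphi$ of every height $h\ge1$. From here on constants may depend on $x$ and $\eta$. By (6), the cell $\mathcal C_{CL}(x,0)$ contains a ball of radius $cL^{-d-1-\eta}$, which gives the lower bound in part (3).

For the upper bound, write $\varphi(u)=v_0+v\cdot u$. For $H\ge1$, consider the lattice of points

$$\bigl(v/H,\;H^d\varphi(x)\bigr)\in\mathbb R^{d+1},\qquad(v_0,v)\in\mathbb Z^{d+1}.$$

It has determinant 1. A nonzero point of norm at most 1 comes from a function of height $O(H)$, so by (6) its norm is at least $cH^{-\eta}$. By Minkowski's second theorem [6], the successive minima of the lattice in the maximum norm have product at most 1. The largest is therefore $O(H^{d\eta})$. Consequently every point of $\mathbb R^{d+1}$ is within distance $r:=CH^{d\eta}\ge1$ of the lattice.

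Let $y$ be at distance $\delta\ge4H^{-d-1}$ from $x$, and let $e$ be a signed coordinate vector with $e\cdot(y-x)=-\delta$. Take a lattice point within distance $r$ of $\bigl((d+1)re,\,2r\bigr)$. Its form $\varphi$ has height $O(Hr)$, and

$$0<\varphi(x)\le3rH^{-d},\qquad v\cdot(y-x)\le H\bigl(-(d+1)r\delta+dr\delta\bigr)=-Hr\delta.$$

Hence $\varphi(y)\le-H^{-d}$. Choose $H$ to be a small constant times $L^{1/(1+d\eta)}$, so that the height is at most $cL$. For large $L$ we have $H^{-d}>e^{-L/2}\ge\sqrt\epsilon$, so Theorem 1(a) excludes $y$. Thus

$$\Delta=O\bigl(L^{-(d+1)/(1+d\eta)}\bigr).$$

Letting $\eta$ tend to zero along a sequence proves part (3), and completes the proof of Theorem 2. □

**Natural and Designed Examples.** The slow rate comes from the data, and no other learning method can avoid it.

**Corollary 1 (Length Needed for a Given Accuracy).** *Let $\epsilon=0$, and let $\delta>0$ be small.*

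*(1) In the setting of Theorem 2, $e^{C/\delta}$ sites determine every $x\in U'$ to within $\delta$ with high probability. Conversely, for each large $N$ there are two matrices in $U'$, at distance at least $c/\ln N$, that with probability $1-CN^{-c}$ have exactly the same optimal alignments of the homologous strings.*

*(2) For every proper $x\in V$ there are $2d$ pairs of strings of length $O(1/\delta)$ such that any $y\in V$ under which chosen $x$-optimal alignments of these pairs are optimal lies within $\delta$ of $x$.*

*Proof.* The first claim is Theorem 2(1). For the converse, fix a rational $z\in U'$ and a generic $x$ at distance between $c_z/(2L)$ and $c_z/L$ from it. The midpoint $x'$ of $z$ and $x$ is also generic. By the proof of Theorem 2(2), each of $x$ and $x'$ lies in the cell of the other. Apply Theorem 1(b) to both.

For part (2), take a proper cube around $x$, and the test pairs for the $d$ forms (5) and their $d$ mirror images. Equation (1) excludes every point of the cube at distance $\delta$ or more from $x$, and convexity excludes the points outside the cube. □

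In particular, letting $\delta\to0$ shows that a proper scoring scheme is determined, up to scale and shift, by its optimal alignments.

## 7 Conclusion

For a proper scheme that detects homology, an optimal alignment of random homologous strings identifies the scoring parameters. Its precision is governed by the integer inequalities of height about $\min\{\ln N,\ln(1/\epsilon)\}$. Informative examples are short and can be built to order, but random mutation produces them exponentially rarely. For generic parameters and fixed $\epsilon>0$, our lower bounds on the diameter stay in force however long the example becomes. A good fit to an example is therefore weak evidence that the individual scores are accurate.

These results are asymptotic, and we have not estimated the constants for real proteins. Several questions remain. Is the precision polynomial in $N$ when $\rho=\rho_0$, so that *unrelated* strings make better examples than related ones? What does the feasible region converge to when the example is the evolutionary alignment, which is usually not optimal? Does the same logarithmic law hold for local alignment?
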